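\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\pad}{\mathrm{pad}}

\begin{document}

\begin{center}
{\Large\bf The Quantum $k$-Pair Problem with\\[2mm] Free Classical Communication Is Undecidable}
\end{center}
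\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

{\bf Abstract.}
In the quantum $k$-pair problem, $k$ sources must deliver quantum states to $k$ targets through an acyclic network of noiseless unit-capacity channels. Kobayashi, Le Gall, Nishimura and R\"otteler proved that, when classical communication is free, it suffices that the classical problem on the same graph has a solution. We show that no decidable condition is both necessary and sufficient. Given a network, with $k$ part of the input, it is undecidable (i) whether a perfect protocol exists in some dimension, and (ii) whether rate one is achievable asymptotically with vanishing error. Both statements also hold when classical communication is restricted or forbidden. As a consequence, asymptotic convertibility under local operations and classical communication is undecidable even when the initial and final states are both products of EPR-pairs.

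\section{Introduction}

Network coding \cite{ACLY} lets the nodes of a network compute on the messages they relay. Its quantum version was introduced by Hayashi et al.~\cite{HINRY} and by Leung, Oppenheim and Winter \cite{LOW}, and its central task is the $k$-pair problem. Without assistance, even the butterfly network has no perfect quantum solution. With free classical communication, Kobayashi, Le Gall, Nishimura and R\"otteler turned first every linear classical solution \cite{KLNR09}, and then every classical solution \cite{KLNR10}, into a perfect quantum one.

Classical solvability is not necessary, since teleportation can reverse an edge. This leaves two basic questions. The first is to characterize the instances that have a perfect quantum solution. The second is to characterize the rates that can be achieved when the network is used many times and a vanishing error is tolerated. Routing and cuts give lower and upper bounds on these rates \cite{LOW,BAKE}.

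For classical directed networks, both questions are tied to undecidable problems \cite{Li,KY,Yas}. Those results do not transfer. They constrain a code through the directions of the edges and through the limited knowledge of each node, and free classical communication removes both constraints. What remains is a collection of EPR-pairs, to be converted into another such collection by local operations and classical communication (LOCC). One could hope for a simple answer in so simple a setting.

{\bf Our contribution.}
We prove that neither question has an algorithmic answer when the graph and the pairs are the input. From a finitely presented group and a word $w$ we construct an instance with two properties. If $w$ is nontrivial in some finite quotient of the group, then the instance has a perfect solution that uses no classical communication. If $w=1$, then its capacity is below one, even with unlimited classical communication. No algorithm separates these cases. The same construction therefore covers every kind of classical assistance considered in Refs.~\cite{LOW,KLNR09,KLNR10}.

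The instance is the graph of a reversible circuit in which every wire carries a message. Most of the work lies in the upper bound for $w=1$, which has three parts. First, on such a graph any protocol can be replaced by a unitary circuit, with a polynomial loss in fidelity. Second, we surround each input of an embedded classical network by a cycle of four butterflies. Four inequalities, whose unknown spectral parameters cancel around the cycle, show that the embedded network has to work at full capacity. Third, we describe this network by a contraction of positive operators, and reflect it repeatedly until it contains a proof that $w=1$. A counting argument then shows that it cannot work at full capacity.

Our result concerns the exact threshold. We do not claim that the capacity cannot be approximated.

{\bf Related work.}
Ref.~\cite{KLNR10} also asked whether routing always suffices. The recent counterexamples to the undirected multiple-unicast conjecture \cite{ZLL,Gap}, combined with its simulation theorem, answer that question negatively. From Zhang, Li and Li \cite{ZLL} we take the idea of compiling a code into three reversible additions and making every work register a message. They use it to bound routing, whereas we must bound all quantum protocols.

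Li \cite{Li} and K\"uhne and Yashfe \cite{KY} proved that classical solvability is undecidable, and Yashfe \cite{Yas} proved the same for membership in the closed entropy cone. Our encoding of a group by points and lines is a variant of the Dowling geometries of Refs.~\cite{KY,Yas}. The passage to a unicast network follows ideas from index coding \cite{EEL,MCJ}. Our reflections play the role of the copy lemma \cite{ZY} and resemble chessboard estimates \cite{FILS}. Gowers and Long \cite{GL} combined counting with van Kampen diagrams in a classical setting. Uncomputability of the quantum capacity of a noisy channel is the subject of Ref.~\cite{Qcap}; here every channel is noiseless.

\section{\boldmath The $k$-pair problem}

\subsubsection*{\boldmath The classical $k$-pair problem.}
An instance is a directed acyclic graph $G=(V,E)$ with pairs of nodes $(s_1,t_1),\ldots,(s_k,t_k)$. Parallel edges are allowed; subdividing them changes nothing. A solution over a finite alphabet $\Sigma$ sends one symbol through each edge, computed from what its tail has received, and delivers an arbitrary symbol from every $s_i$ to $t_i$. We call it \emph{linear} if $\Sigma$ is a vector space over $\bbF_2$ and all operations are $\bbF_2$-linear.

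The \emph{butterfly} has two pairs. Both sources feed a node $n_1$, a \emph{central edge} leads from $n_1$ to $n_2$, and $n_2$ feeds both targets. There are also edges $(s_1,t_2)$ and $(s_2,t_1)$. Sending the sum of the two messages through the central edge gives a linear solution. Every path from $s_i$ to $t_i$ uses this edge.

\subsubsection*{\boldmath The quantum $k$-pair problem.}
A \emph{qudit} is a system $\bbC^q$ with $q\ge2$. An instance is \emph{solvable over $\bbC^q$} if every state of $k$ qudits can be moved perfectly from the sources to the targets, with one qudit sent through each edge. A rate $R$ is \emph{achievable} if $n$ qubits per edge suffice to send $\lfloor Rn\rfloor$ qubits per pair, with entanglement fidelity tending to one. The \emph{capacity} is the supremum of the achievable rates.

Both notions depend on the \emph{assistance model}. Free classical communication may be absent, allowed along the edges forward, backward or both ways, or allowed between all nodes. There is no prior entanglement.

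One quantity bounds all these models. Let $\ket\Phi$ denote a maximally entangled state and $\Phi$ its projector. Give the endpoints of each edge one copy of $\ket\Phi\in\bbC^q\otimes\bbC^q$. A \emph{separable operation} is a channel whose Kraus operators are tensor products over the nodes. Let $F_G(q)$ be the largest fidelity (squared overlap) with which such an operation can produce one copy of $\ket\Phi$ for every pair $(s_i,t_i)$. By teleportation, a protocol in any assistance model that sends one qudit per pair has entanglement fidelity at most $F_G(q)$, however many rounds it uses.

\section{Main result}

\begin{theorem}\label{thm:main}
There is an algorithm that, given a finite presentation of a group $\Gamma$ and a word $w$ in its generators, outputs an instance $G$ of the $k$-pair problem with the following properties.
\begin{itemize}
\item[(a)] If $w$ is nontrivial in some finite quotient of $\Gamma$, then $G$ is solvable over $\bbC^q$ for some power of two $q$, by Clifford unitaries and without classical communication. It also has a linear classical solution.
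\item[(b)] If $w=1$ in $\Gamma$, then there are $C,\eta>0$, depending on $G$, such that $F_G(q)\le Cq^{-\eta}$ for all $q$.
\end{itemize}
\end{theorem}

To deduce undecidability we use a theorem of Kharlampovich, Myasnikov and Sapir \cite{KMS}: \emph{for every computable function $f$, there is a finitely presented residually finite group whose word problem cannot be solved in time $O(f(n))$.} A group is residually finite if each nontrivial element remains nontrivial in some finite quotient.

\begin{corollary}\label{cor:main}
Fix any of the assistance models. Given an instance of the quantum $k$-pair problem, with $k$ part of the input, it is undecidable
\begin{itemize}
\item[(i)] whether it is solvable over $\bbC^q$ for some $q$;
\item[(ii)] whether its capacity is at least one.
\end{itemize}
Moreover, no computable function of a solvable instance bounds the least $q$ over which it is solvable.
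\end{corollary}

\begin{proof}
Suppose that an algorithm halts on all inputs and distinguishes case (a) from case (b). Its running time is bounded by an increasing computable function $f$. In a residually finite group every word falls under one of the two cases. So every finitely presented residually finite group would have its word problem solvable in time $O(f(2n)+n)$, contrary to Ref.~\cite{KMS}. Hence no such algorithm exists.

In case (a), both (i) and (ii) have a positive answer. In case (b), take a protocol of rate $R\le1$ and fidelity $f_n$. Use it to share EPR-pairs, and replace the missing pairs by $\ket{00}$. This gives
\[
f_n\,2^{-k(n-\lfloor Rn\rfloor)}\le F_G(2^n)\le C2^{-\eta n}.
\]
Thus the capacity is below one. Also $F_G(q)<1$ for every $q$, since $F_G(q)=1$ implies $F_G(q^n)=1$. Both answers are therefore negative.

For given $G$ and $q$, the condition $F_G(q)=1$ is a first-order statement over the reals, because Carath\'eodory's theorem bounds the number of Kraus operators. It is thus decidable, and a computable bound on $q$ would separate the two cases.
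\end{proof}

\section{Construction}

We first build a classical network $\cN$ from the group, and then embed it in a circuit. The graph of this circuit is $G$.

\subsection{The classical network}

Adjoin a free generator $\gamma$ to $\Gamma$ and put $\tilde w=\gamma w\gamma^{-1}w^{-1}$. Count the words $gg^{-1}$, for all generators $g$, among the relators. Let $\cW$ be the set of all subwords of the relators and of $\tilde w$, including the empty word $1$. Words are not reduced. A \emph{triangle} is a triple $(g,g',gg')$ whose concatenation $gg'$ lies in $\cW$, or a triple $(g,1,1)$ with $g$ a relator.

The \emph{points} are the symbols $b_1,b_2,b_3$ and $e_{ij}^g$, for $1\le i<j\le3$ and $g\in\cW$. The \emph{lines} are
\[
\{b_i,b_j,e_{ij}^g\},\qquad
\{e_{12}^g,e_{23}^{g'},e_{13}^{g''}\}\ \text{ for each triangle }(g,g',g''),\qquad
\{e_{12}^1,e_{12}^{\tilde w},b_2\}.
\]

Take $27$ \emph{cells}, arranged in a $3\times3\times3$ box. Each cell has its own copy of every point, and these copies are the \emph{main variables}. In each cell, each line gives three \emph{rules}, with two of its points as premises and the third as conclusion.

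Two cells adjacent in direction $j$ \emph{share} the points whose subscript does not contain $j$. For each ordered pair of adjacent cells and each shared point, with copies $z$ and $z'$, we add a \emph{bond}. It consists of two new variables $p,r$ and five rules
\[
p\to z,\qquad p\to z',\qquad p\to r,\qquad z'\to r,\qquad r\to z'.
\]
The main variables and the variables $r$ are called \emph{pooled}. Every rule gets an \emph{auxiliary variable}, which belongs to its conclusion. Within a bond, we write $u$ and $u'$ for the auxiliary variables of $p\to r$ and $z'\to r$, respectively.

Each variable has a set of \emph{inputs}:
\begin{itemize}
\item the input of $p$ is $z$;
\item the inputs of a pooled variable are its auxiliary variables;
\item the inputs of an auxiliary variable are the premises of its rule and the other auxiliary variables with the same conclusion.
\end{itemize}
Let $N$ be the total number of variables. Let $a$ be the number of auxiliary variables minus the number of pooled ones, and put $h=9+a$.

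For every variable $z$, the network $\cN$ has a source $s_z$, a \emph{copy node} $C_z$ and a target $t_z$. There is an edge $(s_z,C_z)$, and an edge from $C_z$ to the target of every variable that has $z$ as an input. For the variable $p$ of a bond we use two copy nodes, joined by an edge $(C_p,C'_p)$. The node $C_p$ serves the rule $p\to z$, and $C'_p$ serves the rules $p\to z'$ and $p\to r$.

Finally, $\cN$ has a node $\enc$, which has no incoming edges but may read all the messages. It is joined by $N-h$ parallel edges to a node $\pad$, which has one edge to every target.

\subsection{Blocks and the circuit}

To a network we associate a circuit layout, called its \emph{block}. For each pair $i$ there are two registers $\sX_i,\sY_i$, of two qudits each. For each edge $e$ there are two \emph{work qudits} $\sA_e,\sB_e$.

Each node $v$ gives two gates, $v^-$ and $v^+$. Both act on $\sA_e$ for all edges $e$ incident to $v$, and on $\sB_e$ for all edges entering $v$. In addition, $t_i^-$ and $t_i^+$ act on $\sY_i$, the gate $s_i^+$ acts on $\sX_i$, and $\enc^+$ acts on all the $\sX_i$. Fix a topological order in which the sources come first. The gates $v^-$ are applied in the reverse of this order, and then the gates $v^+$ in this order. A \emph{final gate} acts on all the $\sX_i$ and all the work qudits.

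The \emph{link} of an edge $e=(v,v')$ is the segment of the wire $\sA_e$ between $v^+$ and $v'^+$. Apart from the wires $\sX_i$ entering $\enc^+$, links are the only wires that join two gates of the form $v^+$. In a butterfly block, therefore, every directed path from the input $\sX_i$ to the output $\sY_i$ uses the central link. In the block of a single edge $(s,t)$, every such path uses its only link.

Our circuit has registers $\sX_{z,j},\sY_{z,j}$ for every variable $z$ and every $j\in\mathbb Z_4$. Let $B_{z,j}$ be a butterfly block on the registers with indices $(z,j)$ and $(z,j+1)$, and let $c_{z,j}$ be its central link. Every block has its own work qudits. There are three stages:
\begin{enumerate}
\item the blocks $B_{z,0}$ and $B_{z,2}$, for all $z$;
\item the block of $\cN$ on the indices $(z,0)$, and a single-edge block on each index $(z,j)$ with $j\ne0$;
\item the blocks $B_{z,1}$ and $B_{z,3}$, for all $z$.
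\end{enumerate}
Let $\pi$ be the permutation of the qudits that exchanges each $\sX_{z,j}$ with $\sY_{z,j}$ and fixes the work qudits. The nodes of $G$ are the gates, together with an input node and an output node for each qudit. The edges are the wire segments. The input of each qudit is paired with the output of its image under $\pi$. The graph does not depend on $q$.

\subsection{Proof of Theorem \ref{thm:main}(a)}

\begin{proof}
Let $w$ be nontrivial in the finite quotient $H$. Choose a finite field $\bbF$ of even degree over $\bbF_2$ with $|\bbF|>|H|$, and put $\Sigma=\bbF^H$. Then $|\Sigma|=q^2$ for a power of two $q$. Let $\Gamma$ act by the regular representation of $H$, and let $\gamma$ act by a diagonal matrix with distinct nonzero entries. Since $w$ fixes no element of $H$, the word $\tilde w$ acts by a diagonal matrix with no diagonal entry equal to one. So $1+\tilde w$ is invertible.

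For $b_1,b_2,b_3\in\Sigma$ put $e_{ij}^g=b_i+gb_j$. Then
\[
e_{13}^{g''}=e_{12}^g+g\,e_{23}^{g'}\ \text{ for each triangle},\qquad
e_{12}^1+e_{12}^{\tilde w}=(1+\tilde w)b_2.
\]
Thus each rule of a line corresponds to a linear function. To the rules of a bond we assign the identity function. Now give each variable an equation in terms of its inputs. The variable $p$ equals $z$. A pooled variable is the sum of its auxiliary variables. An auxiliary variable is the value of its rule plus the other auxiliary variables with the same conclusion.

This system has at least $|\Sigma|^h$ solutions. Indeed, we may choose one value of $b_j$ for each of the three layers in direction $j$, put $p=r=z$ in each bond, and split every pooled variable arbitrarily into auxiliary ones. The vector of errors in the $N$ equations is a linear function of the $N$ messages, so its range embeds linearly in $\Sigma^{N-h}$. The node $\enc$ sends it to $\pad$, which tells each target the error in its own equation. This is a linear solution of $\cN$.

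We next show that a linear solution of a network lets its block perform $\ket{x_i,y_i}\mapsto\ket{x_i,y_i+x_i}$ for all $i$, while acting trivially on the work qudits. Label the standard bases of $\sX_i$ and $\sY_i$ by $\Sigma$. Label the Bell basis of $\sA_e\sB_e$ by $\Sigma$ as in superdense coding \cite{BW}, so that Pauli operators on $\sA_e$ add to the label, up to a phase. The gates of a node can then read its incoming labels and add to its outgoing labels.

At an internal node, let both gates apply the coding functions to the incoming labels and add the results to the outgoing labels. At a target, let both add the result to $\sY_i$. At a source and at $\enc$, only $v^+$ acts, and it reads the $\sX$ registers. All these gates are Clifford. By linearity and induction in topological order, the label of each edge changes, between the two gates of its head, by exactly the symbol that the solution sends through it. So $y_i$ changes by $x_i$. The remaining effect is a Clifford unitary on the $\sX_i$ and the work qudits, which the final gate undoes.

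Conjugating by Hadamard gates on the $\sX$ and $\sY$ registers reverses the addition, and these gates can be absorbed into the block. The three stages can therefore perform
\[
(x,y)\mapsto(x+y,y)\mapsto(x+y,x)\mapsto(y,x),
\]
which is $\pi$. Finally, each Clifford gate induces a linear map on the labels of Pauli operators. These maps form a linear classical solution of $G$.
\end{proof}

\section{Converse}

From now on $d=q^2$. The letters $C$ and $\eta$ denote positive constants that depend only on the instance and may change from line to line.

\subsection{Quantum operators}

We write $\tau$ for the normalized trace, $\|T\|_2^2=\tau(T^\dagger T)$, and $\omega$ for a maximally mixed state. For $M\ge0$ on a qudit $c$ and another system, and for a projector $Q$ with $Q^\perp=I-Q$, we have
\begin{equation}\label{eq:basic}
M\le q\,I_c\otimes\tr_cM,\qquad M\le2QMQ+2Q^\perp MQ^\perp.
\end{equation}
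We also use Haagerup's Cauchy--Schwarz inequality (see \cite[Chapter 7]{Pis}). For finite families of matrices, with the bar denoting complex conjugation,
\begin{equation}\label{eq:cs}
\Big\|\sum_iL_i\otimes R_i\Big\|^2\le\Big\|\sum_iL_i\otimes\overline{L_i}\Big\|\;\Big\|\sum_iR_i\otimes\overline{R_i}\Big\|.
\end{equation}

Let $\sR,\sX,\sY$ have dimension $d$. A \emph{$\kappa$-state} is a subnormalized state on $\sR\sX\sY$ whose marginal on $\sR\sY$ is at most $\kappa\omega$. A \emph{$\nu$-test} is an operator $M\ge0$ on $\sR\sY$ with $\tr_{\sR}M\le\nu I$.

\begin{lemma}\label{lem:split}
Consider a unitary circuit in which every directed path from the input $\sX$ to the output $\sY$ uses the qudit segment $c$.
\begin{itemize}
\item[(i)] The circuit can be ordered as $U_4U_3U_2U_1$, with $c$ between $U_2$ and $U_3$, so that the following holds for some set $\sO$ of qudits disjoint from $\sX$ and $c$. The unitary $U_1$ does not act on $\sX$, and $U_2$ does not act on $\sO$. The unitary $U_3$ acts only on $c\,\sO$, which contains $\sY$, and $U_4$ does not act on $\sY$.
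\item[(ii)] If the input is a $\kappa$-state, with all other qudits maximally mixed, then every $\nu$-test has expectation at most $\kappa\nu$ at the output.
\end{itemize}
\end{lemma}

\begin{proof}
Among the gates not reachable from $c$, put those reachable from the input $\sX$ into $U_2$ and the others into $U_1$. Among the gates reachable from $c$, put those that reach the output $\sY$ into $U_3$ and the others into $U_4$. Let $\sO$ consist of the qudits other than $c$ that enter $U_3$ or belong to $\sY$. Just before $U_3$, none of them is reachable from $\sX$, since this would give a path avoiding $c$. This proves (i).

In (ii), the marginal on $\sR\sO$ after $U_2U_1$ is at most $\kappa\omega$. By \eqref{eq:basic}, the marginal on $\sR c\,\sO$ is at most $d\kappa\omega$. So is the final marginal on $\sR\sY$. A $\nu$-test has expectation at most $\nu/d$ in the state $\omega$.
\end{proof}

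\subsection{Diagrams}

A \emph{diagram} is a graph whose nodes are \emph{decoders} and \emph{copy nodes}. No two decoders are adjacent. The copy nodes induce a forest, whose trees we call variables. Each decoder also has a dangling edge, its \emph{pad}.

A \emph{labelling} gives each node $v$ an operator $K_v\ge0$, with one tensor factor $\bbC^d$ for each incident edge. Contract $\bigotimes_vK_v$ on both sides with the vector $\sum_{x=1}^d\ket{x,x}$ on every edge other than the pads. The result is a positive operator on the pads, and its norm is the \emph{value}. The value is monotone and subadditive in each label. Contracting an edge against the identity is a partial trace.

A copy node or a tree \emph{can be entered} from an edge if its partial trace over all its other edges is at most $I$. A tree can be entered from $e$ whenever each of its nodes can be entered from the side of $e$. A decoder has \emph{exit} $e$ if $K_v\le I$ and $\tr_eK_v\le I$. It \emph{generates} the variable at its exit once the variables at its other edges are known.

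\begin{lemma}\label{lem:count}
Suppose that each decoder has an exit, from which the adjacent tree can be entered, and that each tree can be entered from some edge. If $\ell$ variables, called seeds, generate all the others, then the value is at most $d^\ell$.
\end{lemma}

\begin{proof}
List the variables in the order in which they become known, seeds first. Replace the labels of all unused decoders by $I$. Consider the last variable, if it is not a seed. All edges leaving its tree are now traced out, except the exit of the decoder that generates it. The tree contributes at most $I$ on that edge. The decoder then contributes at most $I$ on its other edges and its pad. Eliminate both, and continue backwards. Each seed contributes its total trace, which is at most $d$.
\end{proof}

Let $\cD$ be the diagram obtained from $\cN$ by deleting $\enc$ and $\pad$, and merging $s_z$ and $t_z$ into a decoder $D_z$. The edge that came from $\pad$ is its pad. Call a labelling of $\cD$ \emph{admissible} if it has the following two properties.
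\begin{itemize}
\item[(A1)] Each copy node can be entered from its incoming edge, and the outgoing edge of each decoder is an exit.
\item[(A2)] Let $K$ be the contraction of $D_z$ with $C_z$, or of $D_p$ with both $C_p$ and $C'_p$. Let $B$ be its set of outgoing edges. For each $\beta\in B$ there is $K^\beta\ge K$ with $\tr_{B\setminus\beta}K^\beta\le I$.
\end{itemize}
Let $\theta d^h$ be the supremum of the values of the admissible labellings.

\begin{lemma}\label{lem:block}
Fill the block of $\cN$ with arbitrary unitaries. Apply it to a product of $\kappa_z$-states $\rho_z$, with maximally mixed work qudits. Then every product of $\nu_z$-tests $M_z$ has expectation at most $\theta\prod_z\kappa_z\nu_z$.
\end{lemma}

\begin{proof}
The final gate does not affect the tests, so we omit it. Let $W_1,\ldots,W_d$ be the Weyl operators on a qudit, which are orthonormal for $\tau$. Given indices $x$ on the edges entering $v$, expand
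\[
v^+\,W_x\,v^-=\sum_yW_y\otimes Z_v(x,y).
\]
Here $W_x$ and $W_y$ are products of Weyl operators on the qudits $\sA_e$ of the incoming and the outgoing edges. The operator $Z_v(x,y)$ acts on the work qudits of the incoming edges, and on the $\sX$ or $\sY$ registers of $v$. Expanding the nested gates from the inside shows that the block equals
\[
\sum Z_{\enc}\cdot\bigotimes_{v\ne\enc}Z_v,
\]
where the sum runs over one index for each edge.

Purify the $\rho_z$ and the work qudits. For a copy node and for $\pad$, let $\xi_v(x,y)$ be $Z_v(x,y)$ applied to the purification of its work qudits. For a decoder, put
\[
\xi_{D_z}(x,y)=M_z^{1/2}\big(Z_{t_z}(x)\otimes Z_{s_z}(y)\big)\ket{\rho_z}\ket{\mathrm{work}}.
\]
Let $K_v$ be the marginal of $\sum_{x,y}\ket{x,y}\otimes\xi_v(x,y)$ on the indices.

For fixed indices $x$ on the edges from $\enc$ to $\pad$, let $\xi_x$ be the sum of $\bigotimes_v\xi_v$ over all other indices. Unitarity gives $\sum_xZ_\enc(x)Z_\enc(x)^\dagger=I$. So the expectation is
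\[
\Big\|\sum_xZ_\enc(x)\xi_x\Big\|^2\le\sum_x\|\xi_x\|^2.
\]
For fixed $x$, the node $\pad$ contributes a state of trace one on the pads. Hence each of the $d^{N-h}$ terms is at most the value of the labelling $(K_v)$. It remains to show that this labelling becomes admissible when each $K_{D_z}$ is divided by $\kappa_z\nu_z/d$.

For a copy node, the operators $v^+W_xv^-$ are orthonormal, so the trace of $K_v$ over its outgoing edges is $I$. The operators $Z_{t_z}(x)$ are orthonormal for the same reason. For any linear combination $Z$ of them,
\[
\big\|M_z^{1/2}Z\ket{\rho_z}\ket{\mathrm{work}}\big\|^2\le\kappa_z\,\tau(Z^\dagger M_zZ)\le\frac{\kappa_z\nu_z}{d}\,\|Z\|_2^2.
\]
So the Gram matrix $J$ of the vectors $M_z^{1/2}Z_{t_z}(x)\ket{\rho_z}\ket{\mathrm{work}}$ is at most $(\kappa_z\nu_z/d)I$.

Now let $K$ be as in (A2), or the label of $D_z$ alone. Identify the index $\ket y$ of each outgoing edge with the two-qudit state $(W_y\otimes I)\ket\Phi$. Then $K$ is a marginal of
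\[
\sum_x\ket x\otimes M_z^{1/2}Z_{t_z}(x)\,U\,\ket\Phi^{\otimes B}\ket{\rho_z}\ket{\mathrm{work}},
\]
where $U$ is the product of the gates of $s_z$ and of the copy nodes concerned. This unitary acts on the first qudit of each $\ket\Phi$, on $\sX_z$, and on work qudits that $Z_{t_z}$ does not touch. Tracing these first qudits out of $K$ therefore leaves $J\otimes(I/q)^{\otimes B}$. In particular $\tr_BK=J$.

Apply the first inequality of \eqref{eq:basic} to the first qudit of $\beta$. It gives $K^\beta\ge K$ with $\tr_{B\setminus\beta}K^\beta=J\otimes I$. This proves (A2). For $D_z$ alone it gives $K\le J\otimes I$, which completes (A1).
\end{proof}

The group enters only through the next lemma.

\begin{lemma}\label{lem:group}
If $w=1$ in $\Gamma$, then $\theta\le Cd^{-\eta}$.
\end{lemma}

\begin{proof}
We begin with the generating sets of $\cD$. Select one rule for each pooled variable, and take the auxiliary variables of its other rules as \emph{standard seeds}. There are $a$ of these. With them, the premises of a selected rule generate its conclusion. A bond leads from $z$ to $p$, and then to $z'$.

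Suppose that $\ell$ main variables yield all main variables by completing lines and crossing bonds. Then $\ell+a$ seeds generate $\cD$. Indeed, select for each main variable the rule by which it is first reached, or any rule of a line if it is a seed, and select $z'\to r$ for each $r$. Every main variable lies in such a set with $\ell=9$. Together with two of the $b_j$ of its cell it yields that cell, and we add one $b_j$ for each of the six other layers.

Take an admissible labelling of value $\delta d^h>0$. By Lemma \ref{lem:count}, $\delta\le1$. In each bond, name four edges:
\[
\beta_1=(C_p,C'_p),\quad\beta_2=(C'_p,D_u),\quad\beta_3=(C_{u'},D_u),\quad\beta_4=(D_u,C_u).
\]

\medskip\noindent\emph{Step 1: entering copy nodes backwards.}
We treat the edges $\beta_2$ and $\beta_3$ of all bonds, one at a time, and then the edges $\beta_1$. Let $\beta$ be the current edge and $v$ its tail. The marginal of $K_v$ on $\beta$ has trace at most $d$. Let $Q$ project onto its eigenvalues above a threshold $\Lambda$, so that $\tr Q\le d/\Lambda$. We claim that replacing $K_v$ by $QK_vQ$ gives value at most $d^h/\Lambda$.

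Cut the tree of $v$ at $\beta$. Regard the part beyond the cut, which is $C'_p$ or the bare edge, as a new variable named $\beta$. It belongs to a generating set of size $h$ that does not contain the rest of the tree:
\begin{itemize}
\item The variable $\beta_1$ gives $z'$ by the rule $p\to z'$. Add eight main variables and the standard seeds. The opposite bond gives $z$, and $D_p$ gives the rest of the tree.
\item The variable $\beta_2$ gives $r$ by the rule $p\to r$, and $r$ gives $z'$. Continue as in the first case.
\item For $\beta_3$, take nine main variables and the standard seeds, with $\beta_3$ in place of the standard seed of this $r$. Then $p$ and $\beta_3$ give $u$, and $z'$ and $u$ give $u'$.
\end{itemize}
Run the elimination of Lemma \ref{lem:count}. By the order in which edges are treated, the decoder and the copy nodes before the cut still have their original labels, apart from $Q$. By (A2), eliminating them together leaves at most $I\otimes Q$. So the seed $\beta$ contributes at most $\tr Q$ instead of $d$. This proves the claim.

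Now replace $K_v$ by $Q^\perp K_vQ^\perp$. This preserves (A1), and the marginal on $\beta$ becomes at most $\Lambda I$. By \eqref{eq:basic}, the new value is at least half the old value minus $d^h/\Lambda$. With $\Lambda$ a large constant multiple of $1/\delta$, the value after all replacements is at least $\delta d^h/C$.

\medskip\noindent\emph{Step 2: reversing the decoders $D_u$.}
We treat these one at a time. Let $K$ be the label of $D_u$. Let $Q$ project onto the eigenvalues of $\tr_{\beta_2}K$ above a threshold $\Lambda'$. It acts on $\beta_3$, $\beta_4$ and the pad. Since $\beta_4$ is an exit,
\[
QKQ\le I_{\beta_2}\otimes Q,\qquad\tr_{\beta_3\beta_4}Q\le(d^2/\Lambda')\,I.
\]
The seeds $u,u'$ give $r$ and then $z'$. With eight main variables and the other $a-1$ standard seeds, they generate $\cD$ without using the decoder $D_u$ of any bond. Run the elimination, but keep $Q$ in place. At the end, the tree of $u$ leaves at most $I$ on $\beta_4$, and the tree of $u'$ leaves at most $\Lambda I$ on $\beta_3$. So the label $QKQ$ gives value at most $d^h\Lambda/\Lambda'$.

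Take for $\Lambda'$ a large constant multiple of $\Lambda/\delta$, and replace $K$ by $Q^\perp KQ^\perp$. This operator is at most $I$, and its trace over $\beta_2$ is at most $\Lambda'I$. As before, the value stays above $\delta d^h/C$.

Finally, divide the labels changed in Step 1 by $\Lambda$, and those changed in Step 2 by $\Lambda'$. The value is now at least $(\delta/C)^Cd^h$. The node $C_p$ can also be entered from $\beta_1$, and $C'_p$ from $\beta_2$. The decoder $D_u$ has exit $\beta_2$ instead of $\beta_4$.

\medskip\noindent\emph{Step 3: reflections.}
Cutting $\beta_1$ splits a bond into two \emph{ends}. Assign the end containing $C_p$ to the cell of $z$, and the other to the cell of $z'$. The edges $\beta_1$ are then the only edges between cells.

The two kinds of end now behave alike. The copy node of either can be entered from $\beta_1$. At either end, the tree through $\beta_1$ generates the main variable by a rule. Conversely, the main variable generates this tree. At the first end it does so through $D_p$. At the second, $z'$ and the standard seed $u$ give $u'$, and then $D_u$ generates the tree. Thus any two ends joined by an edge can be crossed in both directions.

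An \emph{array} $\cA$ is an $n_1\times n_2\times n_3$ box of copies of these labelled cells, possibly complex conjugated. Each end is joined to an end for the same point in an adjacent cell, and every shared point of two adjacent cells is joined in this way. Put $h(\cA)=n_1+n_2+n_3+a(\cA)$, where $a(\cA)$ is the number of standard seeds. Let $\delta(\cA)$ be the value divided by $d^{h(\cA)}$. One $b_j$ from each layer yields all main variables, so $\delta(\cA)\le1$ by Lemma \ref{lem:count}.

Split $\cA$ into its last layer $R$ in direction $j$ and the rest $L$. Apply \eqref{eq:cs}, with $i$ running over the matrix units of the edges between them. The two norms on the right are the values of the arrays $L\overline L$ and $R\overline R$, obtained by joining each part to its mirror image. Since $h(L\overline L)+h(R\overline R)=2h(\cA)$,
\[
\delta(\cA)^2\le\delta(L\overline L)\,\delta(R\overline R)\le\delta(L\overline L).
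\]
This replaces $n_j$ by $2(n_j-1)$. Starting from $n_j=3$, we can make all sides as long as we wish. After $\ell$ reflections we have an array with
\begin{equation}\label{eq:array}
\delta(\cA)\ge(\delta/C)^{C2^\ell}.
\end{equation}

\medskip\noindent\emph{Step 4: saving one seed.}
Form a 2-complex with vertices $1,2,3$, edges $e_{ij}^g$, and one face for each triangle. Contract the face $(1,1,1)$. The faces $(1,g,g)$ and $(g,1,g)$ show that the three edges with superscript $g$ define the same element $[g]$ of the fundamental group. The faces also give $[g][g']=[gg']$, and $[g]=1$ for every relator. Since $w=1$ in $\Gamma$, we get $[\tilde w]=1$. So the loop formed by $e_{12}^{\tilde w}$ and $e_{12}^1$ is null-homotopic in the original complex.

By van Kampen's lemma (see \cite{MW}), this loop is the boundary of a finite, connected, simply connected planar complex $\Delta$ that maps cell by cell to ours. Let $\Delta$ have $m$ vertices. Choose $\ell$ so that all sides of the array are at least $m$. Note that $\ell$ does not depend on $d$.

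Assign distinct layers in direction $j$ to the vertices of $\Delta$ lying over $j$. Such a vertex stands for the copies of $b_j$ in its layer. An edge over $e_{ij}^g$ stands for the copies of that point in the intersection of the layers of its endpoints. In both cases the copies are connected by bonds. Each face of $\Delta$ determines a cell, in which its three edges form a line.

Take one seed for each of the $m-1$ edges of a spanning tree of $\Delta$. The other edges form a spanning tree of the planar dual, which we root at the outer face. Working from its leaves, each face has two known edges and yields the third. So all edges of $\Delta$ become known. The two boundary edges have the same endpoints, and the line $\{e_{12}^1,e_{12}^{\tilde w},b_2\}$ yields one of these. The lines $\{b_i,b_j,e_{ij}^g\}$ then yield all $m$ vertices.

Add one $b_j$ for every unassigned layer, and the standard seeds. This is a generating set of size $h(\cA)-1$, so $\delta(\cA)\le1/d$. Together with \eqref{eq:array}, this gives $\delta\le Cd^{-\eta}$.
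\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(b)}

\begin{proof}
Let $A(q)$ be the maximum of $|\tau(\pi^{-1}U)|$ over all circuits $U$ obtained by filling our layout with unitaries. The proof has three parts.

\medskip\noindent{\bf Part 1.}
We first remove the classical communication. Number the nodes of $G$ as $1,\ldots,m$ in topological order. We show that
\begin{equation}\label{eq:part1}
A(q)\ge\big(F_G(q)/4m^3\big)^{2^{m-1}}.
\end{equation}

Take a separable operation of fidelity $F>0$. Regard the qudit produced at a source as an incoming leg, and the one produced at a target as an outgoing leg. Every node then has as many incoming as outgoing legs. Its factor in a Kraus operator can be read as a square matrix $T_v$ on its wires. Put $P_j=T_m\cdots T_j$. Contracting the maximally entangled states gives
\[
F=q^{k-|E|}\sum|\tau(\pi^{-1}P_1)|^2,
\]
where the sum is over the Kraus operators.

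Now apply the same operation to another input. Keep $\ket\Phi$ on the edges with both endpoints in $\{j,\ldots,m\}$, and make all other qudits maximally mixed. The probabilities of the Kraus operators sum to one, which reads
\[
1=q^{k-|E|}\sum\|P_j\|_2^2\prod_{v<j}\|T_v\|_2^2.
\]
To check the prefactor, let $f$ be the number of edges kept. The input contributes $q^{-f-2(|E|-f)}$, and normalizing the norms contributes $q^{|E|+k-f}$.

Sum the last identity over $j$ and compare it with the formula for $F$. For some Kraus operator, $|\tau(\pi^{-1}P_1)|^2$ is positive and at least $F/m$ times each of the $m$ products above. Rescale its factors so that $\|T_v\|_2=1$, and put $\alpha=|\tau(\pi^{-1}P_1)|$ and $\epsilon=\sqrt{F/m}$. Then $\alpha\ge\epsilon\|P_j\|_2$ for all $j$. In particular $\alpha\ge\epsilon$.

Put $\Lambda_j=(2m/\epsilon)^{2^{j-1}}$. Let $Q_j$ project onto the right singular vectors of $T_j$ with singular value above $\Lambda_j$, and put $T'_j=T_jQ_j^\perp$. Then $\|Q_j\|_2\le1/\Lambda_j$, and
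\[
T_m\cdots T_1-T'_m\cdots T'_1=\sum_jP_jQ_jT'_{j-1}\cdots T'_1.
\]
By Cauchy--Schwarz, the $j$th term changes the normalized trace by at most
\[
\frac\alpha\epsilon\cdot\frac1{\Lambda_j}\prod_{v<j}\Lambda_v=\frac\alpha{2m}.
\]
So the contractions $T'_v/\Lambda_v$ give a trace of modulus at least $(\epsilon/2)/\prod_v\Lambda_v\ge(\epsilon/2m)^{2^m}$. A contraction is a convex combination of unitaries, and the trace is linear in each gate. The unitaries at the input and output nodes can be absorbed into adjacent gates. This proves \eqref{eq:part1}.

\medskip\noindent{\bf Part 2.}
We next bound $A(q)$ in terms of $\theta$. Entangle every input with a reference, so that $\tau(\pi^{-1}U)=\bra\Phi\pi^{-1}U\ket\Phi$. Let $\sR_{z,j}$ be the reference of the input $\sX_{z,j}$. In $\pi\ket\Phi$ it is entangled with the output $\sY_{z,j}$.

For even $j$, let $\sigma_{z,j}$ be the state of $\sR_{z,j}c_{z,j}$ when stage 1 is run from $\ket\Phi$. For odd $j$, define it by running stage 3 backwards from $\pi\ket\Phi$. Insert the spectral decomposition of the identity for $\sigma_{z,j}$ at the link $c_{z,j}$.

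The eigenvalues up to $q^{-5}$ have total weight at most $q^{-2}$. The state after stage 1 is a product over the blocks, and so is the state obtained by running stage 3 backwards. Discarding these eigenvalues therefore changes the amplitude by at most $4N/q$. Group the others into intervals $(\lambda/2,\lambda]$, with $\lambda$ a power of two. There remain at most $(1+5\log_2q)^{4N}$ terms.

Fix one term, with amplitude $\alpha$, projectors $\Pi_{z,j}$ and parameters $\lambda_{z,j}$. The marginal of $\sigma_{z,j}$ on the reference is $I/d$, so
\begin{equation}\label{eq:spectral}
\Pi_{z,j}\sigma_{z,j}\Pi_{z,j}\le\lambda_{z,j}I,\qquad
\tr_{c_{z,j}}\Pi_{z,j}\le\frac2{d\lambda_{z,j}}I.
\end{equation}
We claim that
\begin{equation}\label{eq:cycle}
|\alpha|^2\le\theta\prod_z\frac{2\lambda_{z,0}}{\lambda_{z,3}},\qquad
|\alpha|^2\le\frac{2\lambda_{z,j}}{\lambda_{z,j-1}}\quad\text{for all $z$ and all $j\ne0$}.
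\end{equation}

Let $j$ be even, and drop the index $z$. The registers $\sX_j,\sY_j$ pass through $B_j$, a block of stage 2, and $B_{j-1}$. We show that the first block supplies a $\kappa$-state and the last a $\nu$-test.

Apply Lemma \ref{lem:split}(i) to $B_j$, with input $\sX_j$ and output $\sY_j$. After $U_2U_1$, the state of $\sR_jc_j\sO$ is $\sigma_j\otimes\omega$. After $\Pi_j$ it is at most $\lambda_jqd\,\omega$, by \eqref{eq:spectral}. So the block leaves a $\kappa$-state on $\sR_j\sX_j\sY_j$, with
\[
\kappa=\lambda_jqd.
\]

Now apply Lemma \ref{lem:split}(i) to $B_{j-1}$, again with input $\sX_j$ and output $\sY_j$. The final state $\pi\ket\Phi$ lies in the range of $\Phi_{\sR_j\sY_j}$. Omitting $U_4$ and the other blocks of stage 3, which with their projectors are contractions, we see that $|\alpha|^2$ is at most the expectation after $U_2U_1$ of
\[
M'=\Pi_{j-1}U_3^\dagger\,\Phi_{\sR_j\sY_j}\,U_3\Pi_{j-1}.
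\]
This operator acts on $\sR_j\sR_{j-1}c_{j-1}\sO$, and $\tr_{\sR_j}M'=\Pi_{j-1}/d$. By \eqref{eq:basic}, we may replace it by $q\tr_{c_{j-1}}M'$, which commutes with $U_2$. At the input of the block this becomes
\[
M''=q\,U_1^\dagger(\tr_{c_{j-1}}M')U_1.
\]
This operator does not act on $\sX_j$, and by \eqref{eq:spectral},
\[
\tr_{\sR_j}M''\le\nu I,\qquad\nu=\frac{2q}{d^2\lambda_{j-1}}.
\]
Besides $\sR_j\sY_j$, it acts on the system $\sS$ formed by $\sR_{j-1}$, $\sX_{j-1}$, $\sY_{j-1}$ and the work qudits of $B_{j-1}$. The first three come from $B_{j+2}$, through a single-edge block. So the subnormalized state of $\sS$ is independent of that of $\sR_j\sX_j\sY_j$. Averaging $M''$ over it gives a $\nu$-test. Note that $\kappa\nu=2\lambda_j/\lambda_{j-1}$.

For $j=2$, Lemma \ref{lem:split}(ii), applied to the single-edge block, gives the claim. For $j=0$, we make these replacements for all $z$ at once. The blocks $B_{z,0}$ supply a product of $\kappa_z$-states. The systems $\sS$ are independent of these and of each other, and do not enter the block of $\cN$. We thus obtain a product of $\nu_z$-tests, and Lemma \ref{lem:block} gives the claim.

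For odd $j$, run the circuit backwards and exchange the names $\sX$ and $\sY$. The first block is again $B_j$ and the last is $B_{j-1}$. These blocks and the single-edge block between them still satisfy the hypothesis of Lemma \ref{lem:split}. The system $\sS$ may now have passed through the block of $\cN$, but it has not met the output of $B_j$, so it is still independent of it. The argument for $j=2$ applies unchanged. This proves \eqref{eq:cycle}.

\medskip\noindent{\bf Part 3.}
Multiply the $3N+1$ inequalities \eqref{eq:cycle}. All the parameters $\lambda_{z,j}$ cancel, and we get $|\alpha|^{6N+2}\le2^{4N}\theta$. Hence
\[
A(q)\le\frac{4N}q+(1+5\log_2q)^{4N}\big(2^{4N}\theta\big)^{1/(6N+2)}.
\]
If $w=1$, then Lemma \ref{lem:group} gives $A(q)\le Cq^{-\eta}$. By \eqref{eq:part1}, a bound of the same form holds for $F_G(q)$.
\end{proof}

\section{Sharing EPR-pairs}

Ref.~\cite{KLNR10} also considers the task of creating EPR-pairs between the sources and the targets. For this task our result can be stated without channels or directions. For an undirected multigraph $H$, let $\ket H$ be the state with one party for each vertex and one EPR-pair for each edge.

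\begin{theorem}
Given two multigraphs $H$ and $H'$ on a common finite set of parties, whose size is part of the input, it is undecidable whether LOCC can convert $\ket H^{\otimes n}$ into $\ket{H'}^{\otimes(n-o(n))}$ with fidelity tending to one. The same holds for separable operations.
\end{theorem}

\begin{proof}
Let $H$ be the graph $G$ of Theorem \ref{thm:main} without its directions, and let $H'$ consist of the pairs $\{s_i,t_i\}$. In case (a), each source prepares a maximally entangled state and sends half of it by the perfect protocol, with teleportation in place of each channel. This converts $\log_2q$ copies of $\ket H$ exactly into as many copies of $\ket{H'}$. In case (b), the conversion would give $F_G(2^n)\ge2^{-o(n)}$, after the missing pairs are replaced by $\ket{00}$. This contradicts Theorem \ref{thm:main}. As shown in the proof of Corollary \ref{cor:main}, no algorithm separates the two cases.
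\end{proof}

\section*{Appendix: Example of a block}

We follow the Bell labels through the butterfly block of Theorem \ref{thm:main}(a). Let $x_1,x_2$ be the contents of $\sX_1,\sX_2$. The initial labels are arbitrary, since the work qudits carry messages of their own.

Let $f_1,f_2$ be the initial labels of the edges entering $n_1$. The gate $n_1^-$ adds $f_1+f_2$ to the central label. The sources then change $f_i$ to $f_i+x_i$, and $n_1^+$ adds $f_1+x_1+f_2+x_2$. In characteristic two the unknown labels cancel, so the central label has changed by $x_1+x_2$.

In the same way, the two gates of $n_2$ change both of its outgoing labels by $x_1+x_2$. The target $t_1$ adds the sum of its two incoming labels to $\sY_1$, once before and once after these changes. The label of $(s_2,t_1)$ has meanwhile changed by $x_2$, so $\sY_1$ changes by $(x_1+x_2)+x_2=x_1$. Likewise $\sY_2$ changes by $x_2$. The final gate can read $x_1$ and $x_2$, and restores all labels and phases.

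\end{document}
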